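# The Sampling Cost of Maximum Likelihood in Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cost of training an undirected graphical model is dominated by drawing samples from it. We determine, up to logarithmic factors, how many samples are needed in the worst case. Consider a fully observed model whose energy is linear in $d$ parameters, and a convex parameter set over which energy differences vary by at most $\rho$. For $\epsilon\le1$, we give a polynomial-time algorithm that, with probability $9/10$, maximizes the log-likelihood to within $\epsilon$ from $\mathcal O(d\log\rho+(d/\epsilon)\log(2d/\epsilon))$ samples. No strong convexity, condition number or warm start is assumed. Among algorithms that access the base measure only through samples, this is optimal up to a factor $\mathcal O(\log(d/\epsilon))$ unless $d$ or $\rho$ is very small. For bipartite models with weights in a Schatten-∞ ball, we find the optimal cost up to logarithms, provided the ball is not too small relative to the accuracy. For Restricted Boltzmann Machines with unobserved hidden units, we obtain approximate EM fixed points at a cost nearly linear in $d$ and logarithmic in $\rho$, for a given initial likelihood gap.**

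## I. Introduction

Markov Random Fields and Boltzmann machines are trained by comparing statistics of the data with statistics of the model [1]. The latter are intractable, so they are estimated from samples, usually produced by a Markov chain [2], [3]. These samples account for most of the training time.

Carlson, Hsieh, Collins, Carin and Cevher [4], building on [5], observed that when samples are this expensive, it pays to spend more computation on each gradient estimate. Their Stochastic Spectral Descent (SSD) takes steepest descent steps in the Schatten-∞ norm. For an $M\times J$ weight matrix and a convex objective, their analysis gives error $\epsilon$ after $\mathcal O(MJR^2/\epsilon)$ iterations, where $R$ is a radius in that norm. Each iteration needs a minibatch large enough to keep the noise below the gradient. Their observation raises a more basic question. If computation between samples is cheap, how few samples suffice, and how does the answer depend on the geometry?

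Existing guarantees leave this open. Stochastic gradient descent (SGD) and mirror descent have sample bounds quadratic in both the radius and $1/\epsilon$ [6]. The analysis of Domke [7], which accounts for the Markov chain, is cubic in $1/\epsilon$ without regularization. Faster rates are either asymptotic, as for Monte Carlo maximum likelihood [3], or depend on strong convexity, as for Contrastive Divergence [8]. The strong convexity constant can be exponentially small in the radius. The ellipsoid method is logarithmic in the radius [9], [10], but it calls a counting oracle at every step. Near-optimal sample bounds are known for the different task of *evaluating* a partition function [11]–[13].

In this paper we show that about $d/\epsilon$ samples suffice for any fully observed model with $d$ parameters, and that the size of the parameter set enters only through an additive logarithmic term. The algorithm draws one sample per iteration. For comparison, the statistical error of a regular maximum likelihood estimate from $N\ge d$ observations is of order $d/N$. That accuracy can therefore be reached with logarithmically many model samples per observation. Table I shows the bipartite case.

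**TABLE I.** Sampling cost for an $M\times J$ weight matrix, with $d=MJ$, $r=\min(M,J)$, Schatten-∞ radius $R$ and $\epsilon\le1$. Constants are omitted.

| Method | Cost |
|---|---|
| SGD [6] | $rdR^2/\epsilon^2$ samples |
| SSD [4], with $R$ a level-set radius | $dR^2/\epsilon$ minibatches |
| Theorem II.3 | $d\log(2+R)+(d/\epsilon)\log(2d/\epsilon)$ samples |
| Lower bound for $R\ge6\sqrt\epsilon$, Theorem III.2 | $d/\epsilon$ samples |

The paper is organized as follows. Section II states the problem, the algorithm and its guarantee. Section III gives lower bounds. Section IV treats unconstrained models with binary features, Schatten-∞ balls, and hidden units. Proofs are in the Appendix.

The main contributions are the upper bound, the nearly matching lower bounds, and the resulting description of the Schatten-∞ case. The algorithm combines the center-of-gravity method [14]–[16], continuous exponential weights [17], [18], and the importance sampling identity of Geyer and Thompson [3]. Log-concave densities have also been used in place of cutting planes for contextual search [19]. To our knowledge, the inequality that joins these ingredients, Lemma II.1, is new.

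### A. Notation and Preliminaries

Bold letters denote vectors and matrices. We write $\|\cdot\|_{S^\infty}$ for the largest singular value and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $c,C,C_0,C_1$ are positive absolute constants.

Linear images of log-concave distributions are log-concave. Let $Y$ be a real log-concave variable with mean zero and standard deviation $\sigma>0$. Then its density is at most $1/\sigma$, $\Pr(Y\ge0)\ge1/e$, and $\Pr(|Y|>s\sigma)\le e^{1-s}$ for $s\ge0$ [20, Sec. 5]. The first two facts give

$$\Pr(Y>s\sigma)\ge 1/e-s>1/6\qquad\text{for }0\le s\le0.201, \tag{1}$$

and the same holds for $-Y$.

Let $\boldsymbol\xi$ be uniform on a convex body in $\mathbb R^d$ with centroid $\boldsymbol c$, and let $\sigma$ be the standard deviation of $\langle\boldsymbol\xi,\boldsymbol a\rangle$. Every point $\boldsymbol\phi$ of the body satisfies [21, Thm. 4.1]

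$$|\langle\boldsymbol\phi-\boldsymbol c,\boldsymbol a\rangle|\le(d+1)\sigma\le2d\sigma. \tag{2}$$

## II. Maximum Likelihood from Model Samples

### A. The Sampling Model

Let $\mathcal X$ be a finite set, $\boldsymbol t:\mathcal X\to\mathbb R^d$ a statistic, and $\nu\ge0$ a nonzero base measure on $\mathcal X$. Define

$$p_{\boldsymbol\theta}(x)=\frac{\nu(x)e^{\langle\boldsymbol\theta,\boldsymbol t(x)\rangle}}{Z(\boldsymbol\theta)},\qquad F(\boldsymbol\theta)=\log Z(\boldsymbol\theta)-\langle\boldsymbol\theta,\boldsymbol\mu\rangle. \tag{3}$$

Here $\boldsymbol\mu\in\operatorname{conv}\boldsymbol t(\mathcal X)$ is the mean statistic of the data. Up to a constant, $F$ is the average negative log-likelihood.

We minimize $F$ over a convex body $\mathcal K$. Let $\boldsymbol\theta^*$ be a minimizer and put $\Delta(\boldsymbol\theta)=F(\boldsymbol\theta)-F(\boldsymbol\theta^*)$. A point of $\mathcal K$ with $\Delta\le\epsilon$ is an *$\epsilon$-solution*. An *energy range* is a number $\rho\ge2$ such that

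$$|\langle\boldsymbol\theta-\boldsymbol\phi,\boldsymbol t(x)-\boldsymbol t(x')\rangle|\le\rho\qquad\text{for all }\boldsymbol\theta,\boldsymbol\phi\in\mathcal K,\ x,x'\in\mathcal X.$$

An algorithm knows $\boldsymbol t,\boldsymbol\mu,\mathcal K$ and $\rho$. It adaptively chooses points $\boldsymbol\theta\in\mathbb R^d$ and receives a fresh sample from $p_{\boldsymbol\theta}$ for each. Its cost is its worst-case number of samples. It has no other access to $\nu$, since an algorithm that knew $\nu$ could avoid sampling by summing over $\mathcal X$. When run with exact samples, SGD, SSD and Monte Carlo maximum likelihood all belong to this class.

### B. Motivation for Exponential Weights

For $x\sim p_{\boldsymbol\theta}$, the vector $\boldsymbol a=\boldsymbol t(x)-\boldsymbol\mu$ is an unbiased gradient estimate. It also carries global information. As in [3], for every $\boldsymbol\phi$,

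$$\mathbb E\,e^{\langle\boldsymbol\phi-\boldsymbol\theta,\boldsymbol a\rangle}=e^{F(\boldsymbol\phi)-F(\boldsymbol\theta)}. \tag{4}$$

This suggests keeping a density over candidates $\boldsymbol\phi$ and multiplying it by $\psi(\langle\boldsymbol\phi-\boldsymbol\theta,\boldsymbol a\rangle)$, where

$$\psi(y)=\exp\big(\eta(1-e^y)\big).$$

By (4), every candidate better than $\boldsymbol\theta$ gains log-weight in expectation. To turn this into a bound, the total weight must not grow.

The usual argument takes $\boldsymbol\theta$ to be the mean of the density and applies Jensen's inequality [18]. However, $\psi$ is concave on $[-\rho,\rho]$ only when $\eta\le e^{-\rho}$. In logistic regression, where the learner does not control the distribution of the samples, a similar exponential loss is unavoidable for proper learners seeking the fast rate [22].

We avoid this loss because the density stays log-concave. If it is narrow along $\boldsymbol a$, it barely reaches the region where $\psi$ is convex. If it is wide, the update removes a constant fraction of its mass, as a cutting plane would.

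**Lemma II.1.** *Let $\eta=10^{-3}$. Every real log-concave variable $Y$ with mean zero satisfies $\mathbb E\psi(Y)\le1$.*

### C. The Stochastic Centroid Method

Fix $\eta=10^{-3}$. Start from the uniform density $\pi_1$ on a convex body $\mathcal K'$, and iterate

$$\boldsymbol\theta_k=\int\boldsymbol\phi\,\pi_k(\boldsymbol\phi)\,d\boldsymbol\phi,\qquad \pi_{k+1}(\boldsymbol\phi)\propto\pi_k(\boldsymbol\phi)\,\psi(\langle\boldsymbol\phi-\boldsymbol\theta_k,\boldsymbol a_k\rangle). \tag{5}$$

**Theorem II.2.** *For arbitrary vectors $\boldsymbol a_1,\dots,\boldsymbol a_n$ and every set $\mathcal U\subseteq\mathcal K'$ of positive volume,*

$$\sum_{k=1}^n\frac1{\operatorname{vol}\mathcal U}\int_{\mathcal U}\big(1-e^{\langle\boldsymbol\phi-\boldsymbol\theta_k,\boldsymbol a_k\rangle}\big)\,d\boldsymbol\phi\le\frac1\eta\log\frac{\operatorname{vol}\mathcal K'}{\operatorname{vol}\mathcal U}. \tag{6}$$

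No norm of the $\boldsymbol a_k$ appears in (6). Taking $\mathcal K'=\mathcal K$ already gives a cost of $\mathcal O((d/\epsilon)\log(\rho/\epsilon))$. To separate $\log\rho$ from $1/\epsilon$, we first shrink $\mathcal K$ by a randomized form of shallow cuts [23]. Set

$$\begin{aligned}
&\gamma=\epsilon/100,\qquad n_0=\lceil24(d\log\rho+\log200)\rceil,\qquad b=1+\log(200n_0),\\
&B=40db+1,\qquad \Lambda=\log4+d\log(20dB/\gamma),\qquad n=\lceil100\Lambda/(\eta\epsilon)\rceil.
\end{aligned}$$

**Algorithm 1** Stochastic Centroid Method

1. *Localization.* Put $\mathcal K_0=\mathcal K$. For $k=0,\dots,n_0-1$:
   - Let $\boldsymbol c$ be the centroid of $\mathcal K_k$, draw $\boldsymbol\xi$ uniformly from $\mathcal K_k$, and put $\boldsymbol\theta=\boldsymbol c+(\boldsymbol\xi-\boldsymbol c)/(20d)$.
   - Draw $x\sim p_{\boldsymbol\theta}$ and put $\mathcal K_{k+1}=\{\boldsymbol\phi\in\mathcal K_k:\langle\boldsymbol\phi-\boldsymbol\theta,\boldsymbol t(x)-\boldsymbol\mu\rangle\le b\}$.
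2. *Weighting.* Run (5) for $n$ steps on $\mathcal K'=\mathcal K_{n_0}$, with $x_k\sim p_{\boldsymbol\theta_k}$ and $\boldsymbol a_k=\boldsymbol t(x_k)-\boldsymbol\mu$.
3. Return $\boldsymbol\theta_k$ for a uniformly random $k\in\{1,\dots,n\}$.

**Theorem II.3.** *For every model (3) with energy range $\rho$ and every $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon$-solution with probability at least $9/10$. It samples only at points of $\mathcal K$, and its cost is*

$$\mathcal O\Big(d\log\rho+\frac d\epsilon\log\frac{2d}\epsilon\Big). \tag{7}$$

*The failure probability can be reduced to any $\delta\le1/2$ at $\mathcal O(\log^4(2/\delta))$ times this cost.*

See Appendices A and B for the proofs.

### D. Computational Cost

The centroids need only be approximate. Approximating them involves log-concave sampling in parameter space and uses no samples from the model.

**Proposition II.4.** *Suppose that $\mathcal K$ has a separation oracle and lies between two given balls whose radii have ratio $\omega$. Algorithm 1 can be implemented with $\operatorname{poly}(d,1/\epsilon,\log\rho,\log\omega)$ real arithmetic operations, including exponentials, logarithms and oracle calls. The cost (7) and the success probability $9/10$ are retained, even if each model sample has conditional total variation error $1/(100(n_0+n))$.*

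See Appendix C for a proof. In particular, if a Markov chain mixes in $\tau$ steps throughout $\mathcal K$, then $\mathcal O(\tau\log(n_0+n))$ steps per sample suffice.

## III. Lower Bounds

The bounds in this section allow unlimited computation and queries outside $\mathcal K$. Both terms of (7) are needed.

**Theorem III.1.** *Let $d\ge32$, $\epsilon\in(0,1]$ and $\rho\ge(12\log(2ed))^2$. There are $\boldsymbol t,\boldsymbol\mu,\mathcal K$ with energy range $\rho$ such that any algorithm that finds an $\epsilon$-solution with probability $2/3$ for every $\nu$ has cost at least*

$$c\Big(\frac{d\log\rho}{\log d}+\frac d\epsilon\Big).$$

The term $d/\epsilon$ already arises for weakly coupled Boltzmann machines. Define the *bipartite model* by

$$x=(\boldsymbol v,\boldsymbol h)\in\{\pm1\}^M\times\{\pm1\}^J,\qquad\boldsymbol t(x)=\boldsymbol v\boldsymbol h^T,\qquad\mathcal K=\{\mathbf W:\|\mathbf W\|_{S^\infty}\le R\}, \tag{8}$$

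so that $d=MJ$. Problem (3) is then the fit of a Restricted Boltzmann Machine (RBM) to given joint statistics of its two layers. We code the units as $\pm1$ for convenience.

**Theorem III.2.** *In model (8), let $\epsilon\in(0,1]$, $R\ge6\sqrt\epsilon$ and $\boldsymbol\mu=\mathbf 0$. Suppose that an algorithm finds an $\epsilon$-solution with probability $2/3$ whenever $\nu(\boldsymbol v,\boldsymbol h)=e^{\boldsymbol v^T\mathbf W_0\boldsymbol h}$ for an unknown $\mathbf W_0$ with $\|\mathbf W_0\|_F\le6\sqrt\epsilon$. Then its cost is at least $MJ/(3200\epsilon)$.*

Appendix D proves both theorems by the methods of Fano and Assouad [24].

## IV. Model Definitions and Sampling Costs

### A. Binary Features without Constraints

Let $\mathcal X\subseteq\{0,1\}^d$, $\boldsymbol t(x)=x$ and $\nu=1$. This covers fully visible Boltzmann machines, with $x$ listing the units and their pairwise products. It also covers maximum-entropy distributions on spanning trees or matchings. For these models no radius is needed, even if the infimum of $F$ is not attained.

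**Corollary IV.1.** *For every such model, every $\boldsymbol\mu\in\operatorname{conv}\mathcal X$ and every $\epsilon\in(0,1]$, a point with $F(\boldsymbol\theta)\le\inf_{\mathbb R^d}F+\epsilon$ can be found with probability $9/10$ from*

$$\mathcal O\Big(d^2\log(2d)+\frac d\epsilon\log\frac{2d}\epsilon\Big)$$

*samples and $\operatorname{poly}(d,1/\epsilon)$ arithmetic operations.*

The proof, in Appendix E, uses a radius bound of Straszak and Vishnoi [10].

### B. Bipartite Models in the Schatten-∞ Geometry

Let $n^*$ be the least cost of finding an $\epsilon$-solution in model (8) with probability $2/3$, in the worst case over $\nu$ and $\boldsymbol\mu$. Put $d=MJ$, $r=\min(M,J)$ and $\bar\epsilon=\min(\epsilon,1)$.

**Theorem IV.2.** *Suppose that $r\ge32$ and $dR^2\ge C\max(\epsilon,\epsilon^2)$, and let*

$$\bar n=\min\Big\{\frac d{\bar\epsilon},\ \frac{rdR^2}{\epsilon^2}\Big\}.$$

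*Then*

$$\frac{c\,\bar n}{\log d}\le n^*\le C\,\bar n\log\frac{(2+R)d}{\bar\epsilon}.$$

*For $\epsilon\le1$, the lower bound holds without the factor $\log d$.*

See Appendix F for a proof. Algorithm 1 attains the first term of $\bar n$ up to the logarithm, and Euclidean projected SGD attains the second. For $\epsilon\le1$, the first term is the smaller one as soon as $R^2\ge\epsilon/r$.

### C. Models with Hidden Units

Now let $x=(\boldsymbol v,\boldsymbol h)$, where only $\boldsymbol v_1,\dots,\boldsymbol v_N$ are observed. As in [4], write the objective as $F=\log Z+f$, with the concave data term

$$f(\boldsymbol\theta)=-\frac1N\sum_{i=1}^N\log\sum_{\boldsymbol h}\nu(\boldsymbol v_i,\boldsymbol h)e^{\langle\boldsymbol\theta,\boldsymbol t(\boldsymbol v_i,\boldsymbol h)\rangle}.$$

We assume that $f$ is finite and that $\boldsymbol\mu(\boldsymbol\theta)=-\nabla f(\boldsymbol\theta)$ can be computed exactly. This holds for the RBM, whose posterior factorizes. The EM majorant [25] and the *EM gap* are

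$$Q(\boldsymbol\phi|\boldsymbol\theta)=\log Z(\boldsymbol\phi)+f(\boldsymbol\theta)-\langle\boldsymbol\mu(\boldsymbol\theta),\boldsymbol\phi-\boldsymbol\theta\rangle,\qquad\Gamma(\boldsymbol\theta)=F(\boldsymbol\theta)-\min_{\boldsymbol\phi\in\mathcal K}Q(\boldsymbol\phi|\boldsymbol\theta).$$

We have $Q(\boldsymbol\phi|\boldsymbol\theta)\ge F(\boldsymbol\phi)$, with equality at $\boldsymbol\phi=\boldsymbol\theta$. Replacing $\log Z$ by a quadratic upper bound, as in [4], can only increase $Q$. Hence $\Gamma(\boldsymbol\theta)\le\epsilon$ implies that no such bound, in any norm, promises a decrease above $\epsilon$ within $\mathcal K$.

**Theorem IV.3.** *Let $\epsilon\in(0,1]$, let $\rho$ be an energy range, and let $\boldsymbol\theta^*$ minimize $F$ over $\mathcal K$.*

*(i) Suppose that $\boldsymbol\theta_0\in\mathcal K$ and $D>0$ are given with $\Delta(\boldsymbol\theta_0)\le D$, and put $m=\lceil8D/\epsilon\rceil$. A point with $\Gamma\le\epsilon$ can be found with probability $2/3$ at $\mathcal O(m\log^4(2m))$ times the cost (7).*

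*(ii) Suppose that, for a known $\kappa\in(0,1]$ and all $\boldsymbol\theta\in\mathcal K$,*

$$F(\boldsymbol\theta)-Q(\boldsymbol\theta^*|\boldsymbol\theta)\ge\kappa\Delta(\boldsymbol\theta). \tag{9}$$

*Then an $\epsilon$-solution can be found with probability $9/10$ from $\mathcal O\big(\frac d{\kappa\epsilon}\log\frac\rho{\kappa\epsilon}\big)$ samples.*

See Appendix G for a proof. Condition (9) says that the average Kullback–Leibler divergence from the posterior at $\boldsymbol\theta$ to the posterior at $\boldsymbol\theta^*$ is at most $(1-\kappa)\Delta(\boldsymbol\theta)$. It holds with $\kappa=1$ when nothing is hidden. Otherwise it is an additional assumption, suited to a single basin of the likelihood.

## V. Discussion

Up to logarithmic factors, fitting a fully observed model to accuracy $\epsilon\le1$ takes $d/\epsilon$ samples in the worst case, however ill-conditioned the likelihood is. On Schatten-∞ balls in the range of Theorem IV.2, the optimal cost is attained up to logarithms by two methods, neither of which takes a spectral step. This is consistent with the speed-ups reported in [4], which concern running time on particular data sets. Algorithm 1 does far more arithmetic per sample than SSD, and we do not propose it as a practical replacement.

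Several questions remain open. A logarithmic factor separates Theorems II.3 and III.1. With hidden units, we prove global optimality only under (9), and we do not know whether Theorem IV.3(i) is tight. Directed models such as Sigmoid Belief Nets are not covered, because their sampling cost lies in the data term.

## Appendix

### A. Proofs of Lemma II.1 and Theorem II.2

Let $\sigma$ be the standard deviation of $Y$. The case $\sigma=0$ is trivial.

*Suppose that $\sigma\ge40$.* We have $\psi\le e^\eta$ everywhere, and $\psi(y)\le e^\eta/2$ for $y\ge8$ because $\eta e^8>2$. By (1), $\Pr(Y\ge8)>1/6$. Hence $\mathbb E\psi(Y)\le\frac{11}{12}e^\eta<1$.

*Suppose that $\sigma\le40$.* Put $g(y)=\psi(y)-1+\eta y$, so that $\mathbb E\psi(Y)-1=\mathbb Eg(Y)$. We bound $g$ on three ranges.

- For $y\le0$, put $u=\min(|y|,1)$. Then $0\le1-e^y\le u$ and $e^y-1-y\ge u^2/3$. Since $e^z\le1+z+z^2$ on $[0,1]$,
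$$g(y)\le-\eta(e^y-1-y)+\eta^2u^2\le-\eta u^2/4.$$
- For $0\le y\le500$, we have $\eta y\le1/2$, and so $\log(1-\eta y)\ge-\eta y-\eta^2y^2$. Also $\log\psi(y)\le-\eta y-\eta y^2/2$. Thus $g(y)\le0$.
- For $y>500$, we have $\psi(y)\le1$, and so $g(y)\le\eta y$.

By (1), $\Pr(Y\le-\sigma/5)>1/6$. Moreover $\min(\sigma/5,1)\ge\sigma/40$. Therefore

$$\mathbb Eg(Y)\le-\frac\eta{24}\Big(\frac\sigma{40}\Big)^2+\eta\,\mathbb E\big[Y\mathbf 1_{Y>500}\big].$$

Integrating the tail bound gives $\mathbb E[Y\mathbf 1_{Y>500}]\le(500+\sigma)e^{1-500/\sigma}$. The function $\sigma^{-2}e^{-500/\sigma}$ increases on $(0,40]$, so this is at most $540e^{-11.5}(\sigma/40)^2$. Since $540e^{-11.5}<0.006<1/24$, Lemma II.1 follows.

For Theorem II.2, put $w_k(\boldsymbol\phi)=\prod_{j<k}\psi(\langle\boldsymbol\phi-\boldsymbol\theta_j,\boldsymbol a_j\rangle)$ on $\mathcal K'$. Since $\log\psi$ is concave, $\pi_k\propto w_k$ is log-concave. Under $\pi_k$, the variable $\langle\boldsymbol\phi-\boldsymbol\theta_k,\boldsymbol a_k\rangle$ is log-concave with mean zero. Lemma II.1 gives $\int w_{k+1}\le\int w_k$, and hence $\int_{\mathcal U}w_{n+1}\le\operatorname{vol}\mathcal K'$. By Jensen's inequality,

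$$\frac1{\operatorname{vol}\mathcal U}\int_{\mathcal U}\log w_{n+1}\le\log\frac{\operatorname{vol}\mathcal K'}{\operatorname{vol}\mathcal U}.$$

Dividing by $\eta$ gives (6). ∎

### B. Proof of Theorem II.3

Let $\mathcal S_u=\{\boldsymbol\phi\in\mathcal K:\Delta(\boldsymbol\phi)\le u\}$. By (4), $\mathcal S_\rho=\mathcal K$. Contracting toward $\boldsymbol\theta^*$ and using convexity gives

$$\operatorname{vol}\mathcal S_u\ge(u/u')^d\operatorname{vol}\mathcal S_{u'}\qquad(0<u\le u'). \tag{10}$$

Each $\mathcal K_k$ is a convex body, because the query point satisfies its own cut strictly.

*1) Good points survive localization.* Fix $\boldsymbol\phi\in\mathcal S_\gamma$. By (4) and Markov's inequality, a given cut excludes $\boldsymbol\phi$ with probability at most $e^{\gamma-b}\le1/(200n_0)$. Thus $\boldsymbol\phi\notin\mathcal K'$ with probability at most $1/200$. This applies in particular to $\boldsymbol\theta^*$.

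Put $\mathcal U=\mathcal S_\gamma\cap\mathcal K'$. Integrating over $\boldsymbol\phi$ and using Markov's inequality again, we get $\operatorname{vol}\mathcal U\ge\frac12\operatorname{vol}\mathcal S_\gamma$ except with probability $1/100$.

*2) The volume shrinks.* Put $V=2(20d)^d\operatorname{vol}\mathcal S_B$. Let $E_k$ be the event that $\boldsymbol\theta^*\in\mathcal K_k$ and $\operatorname{vol}\mathcal K_k\ge V$, and note that $E_{k+1}\subseteq E_k$. Condition on a history in $E_k$.

The query $\boldsymbol\theta$ is uniform on a subset of $\mathcal K_k$ of volume $(20d)^{-d}\operatorname{vol}\mathcal K_k\ge2\operatorname{vol}\mathcal S_B$. So $\Delta(\boldsymbol\theta)>B$ with probability at least $1/2$. For such a query, with $\boldsymbol a=\boldsymbol t(x)-\boldsymbol\mu$, identity (4) gives

$$\Pr\big(\langle\boldsymbol\theta^*-\boldsymbol\theta,\boldsymbol a\rangle\ge-40db\big)\le e^{40db-B}<1/2.$$

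Hence, with probability at least $1/4$, we have $\langle\boldsymbol\theta^*-\boldsymbol\theta,\boldsymbol a\rangle<-40db$. Suppose that this happens, and let $\sigma$ be the standard deviation of $\langle\cdot,\boldsymbol a\rangle$ on $\mathcal K_k$.

Applying (2) to $\boldsymbol\theta^*$ and $\boldsymbol\theta$ gives $4d\sigma>40db$, so $b<\sigma/10$. Applying it to $\boldsymbol\xi$ gives $|\langle\boldsymbol\theta-\boldsymbol c,\boldsymbol a\rangle|\le\sigma/10$. The cut therefore removes every $\boldsymbol\phi$ with $\langle\boldsymbol\phi-\boldsymbol c,\boldsymbol a\rangle>\sigma/5$. By (1), this is at least one sixth of the volume.

It follows that $\mathbb E[\mathbf 1_{E_k}\operatorname{vol}\mathcal K_k]\le(23/24)^k\operatorname{vol}\mathcal K$. By (10), $V\ge\operatorname{vol}\mathcal S_1\ge\rho^{-d}\operatorname{vol}\mathcal K$. Hence $\Pr(E_{n_0})\le e^{-n_0/24}\rho^d\le1/200$.

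Combining these estimates with (10), the following holds except with probability $1/50$:

$$\boldsymbol\theta^*\in\mathcal K',\qquad\operatorname{vol}\mathcal U\ge\tfrac12\operatorname{vol}\mathcal S_\gamma,\qquad\frac{\operatorname{vol}\mathcal K'}{\operatorname{vol}\mathcal U}\le4\Big(\frac{20dB}\gamma\Big)^d=e^\Lambda. \tag{11}$$

*3) The weighting phase.* Condition on a localization that satisfies (11). For $\boldsymbol\phi\in\mathcal U$, identity (4) bounds the conditional expectation of $e^{\langle\boldsymbol\phi-\boldsymbol\theta_k,\boldsymbol a_k\rangle}$ by $e^{\gamma-\Delta(\boldsymbol\theta_k)}$. Taking expectations in (6), the output $\hat{\boldsymbol\theta}$ satisfies $1-e^\gamma\,\mathbb Ee^{-\Delta(\hat{\boldsymbol\theta})}\le\Lambda/(\eta n)$. Therefore

$$\mathbb E\big[1-e^{-\Delta(\hat{\boldsymbol\theta})}\big]\le\gamma+\frac\Lambda{\eta n}\le\frac\epsilon{50}. \tag{12}$$

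The quantity in brackets is nonnegative, and it exceeds $\epsilon/2$ when $\Delta(\hat{\boldsymbol\theta})>\epsilon$. So this phase fails with probability at most $0.04$, and the whole algorithm with probability at most $0.06$.

*4) The cost.* We have $\Lambda=\mathcal O(d\log(2d/\epsilon)+d\log z)$ with $z=\log(2\rho)$. Since $\log(\epsilon z)\le\epsilon z$,

$$\epsilon^{-1}\log z\le z+\epsilon^{-1}\log(1/\epsilon).$$

Thus $n_0+n$ is bounded by (7).

*5) Higher confidence.* Put $q=\lceil\log(2/\delta)\rceil$ and run the algorithm $q$ times with accuracy $\epsilon/2$. Some output is an $\epsilon/2$-solution, except with probability $\delta/2$.

Merge the outputs in turn. Each merge minimizes $F$, to accuracy $\epsilon/(2q)$, on the segment from the current point to the next output. This is an instance of (3) with $d=1$ and energy range $\rho$. Its approximate solutions form an interval, so the median of $\mathcal O(q)$ independent runs fails with probability at most $\delta/(2q)$.

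The merges lose at most $\epsilon/2$ in total. They cost $\mathcal O(q^2\log\rho+q^3\epsilon^{-1}\log(2q/\epsilon))$ samples, which is within the stated bound. ∎

### C. Proof of Proposition II.4

Put $\zeta=\eta\epsilon/400$. Call a point of the current body an *accurate centroid* if, in every direction, it is within $\zeta$ standard deviations of the true centroid.

*1) Accurate centroids suffice.* In Step 2 of Appendix B, the threshold $\sigma/5$ becomes $(1/5+\zeta)\sigma$, and (1) still applies.

In the weighting phase, a centered variable $Y$ is shifted by some $u$ with $|u|\le\zeta\sigma$. Its density is at most $1/\sigma$, and $\int|\psi'|=e^\eta$. Hence

$$\mathbb E\psi(Y+u)\le\mathbb E\psi(Y)+e^\eta|u|/\sigma\le1+2\zeta.$$

This adds $2\zeta/\eta$ to (12) and $0.01$ to the failure probability.

By Chebyshev's inequality in the covariance norm, the mean of $d/(\zeta^2\delta')$ independent draws is an accurate centroid with probability $1-\delta'$.

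*2) The draws can be generated.* We use the following consequence of the rounding and sampling algorithms of [20]. Suppose that a log-concave density can be evaluated up to normalization, is supported in a given ball of radius $r_1$, and is within a constant factor of its maximum on a given ball of radius $r_0$. Then it can be sampled to total variation error $\delta'$ in $\operatorname{poly}(d,1/\delta',\log(r_1/r_0))$ operations.

On the event (11), each $\mathcal K_k$ is a convex subset of $\mathcal K$ of relative volume at least $\frac12(\gamma/\rho)^d$. It therefore contains a ball for which $\log(r_1/r_0)$ is polynomially bounded, and the ellipsoid method finds one [23]. This handles localization.

In the weighting phase, $\pi_k\propto e^{-\eta G_k}$ on $\mathcal K'$, where $G_k(\boldsymbol\phi)=\sum_{j<k}e^{\langle\boldsymbol\phi-\boldsymbol\theta_j,\boldsymbol a_j\rangle}$. By (4), $\mathbb EG_n(\boldsymbol\theta^*)\le n$. So, except with probability $0.01$, we have $\min_{\mathcal K'}G_k\le100n$ for all $k\le n$.

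For $k\ge2$, the function $\log G_k$ is convex and varies by at most $\rho$ on $\mathcal K'$. The ellipsoid method thus finds $\boldsymbol\phi_0\in\mathcal K'$ with $G_k(\boldsymbol\phi_0)\le\min G_k+1$. On the set $\boldsymbol\phi_0+(\mathcal K'-\boldsymbol\phi_0)/(300n\rho)$ we have $G_k\le\min G_k+2$. This set supplies the required ball.

*3) Coupling.* Couple the implementation with an ideal run in which all draws are exact and any inaccurate estimate is replaced by the true centroid. Stop the implementation if it exceeds its polynomial time limit. With inverse-polynomial $\delta'$, errors in parameter space contribute at most $0.01$ to the failure probability. Errors in the model samples contribute another $0.01$. The total is at most $0.06+4(0.01)=0.1$. ∎

### D. Proofs of Theorems III.1 and III.2

We use one standard estimate. If $P_u$ is the exponential tilt of $P_0$ by $u$ times a $\pm1$-valued variable $X$, then

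$$\mathrm{KL}(P_\lambda\|P_0)=\int_0^\lambda u\operatorname{Var}_{P_u}(X)\,du\le\lambda^2/2. \tag{13}$$

Consider $2m$ distinct states with statistics $\pm\boldsymbol a_1,\dots,\pm\boldsymbol a_m$, and let $\boldsymbol\mu=\mathbf 0$. For $\boldsymbol z\in\mathbb R^m$, give these states base weights $e^{\mp z_i}/(2m)$, and give all other states weight zero. Then

$$F_{\boldsymbol z}(\boldsymbol\theta)=\log\frac1m\sum_{i=1}^m\cosh(\langle\boldsymbol\theta,\boldsymbol a_i\rangle-z_i)\ge0. \tag{14}$$

For $\epsilon>0$, define $\lambda>0$ by $\cosh\lambda=4e^\epsilon-3$. The inequalities $\lambda^2/2\le4(e^\epsilon-1)$ and $\lambda\le\epsilon+\log8$ give $\lambda^2\le14\max(\epsilon,\epsilon^2)$.

**Lemma D.1.** *Let $m\ge32$ and $\Sigma\subseteq\{\pm1\}^m$ with $|\Sigma|\ge1.98^m$. Suppose that $\min_{\mathcal K}F_{\lambda\boldsymbol s}=0$ for all $\boldsymbol s\in\Sigma$. Any algorithm that finds an $\epsilon$-solution with probability $2/3$ on each of these instances has cost at least*

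$$\frac m{25\min\{\lambda^2/2,\ \log(2m)\}}.$$

*Proof.* Each index with $s_i\langle\boldsymbol\theta,\boldsymbol a_i\rangle\le0$ contributes at least $\cosh\lambda$ to the sum in (14), and every other index contributes at least one. By the choice of $\lambda$, an $\epsilon$-solution has at most $m/4$ indices of the first kind. It thus determines $\boldsymbol s$ within Hamming distance $m/4$.

A Hamming ball of that radius has at most $1.755^m$ points. For $\boldsymbol s$ uniform on $\Sigma$, Fano's inequality bounds the mutual information between $\boldsymbol s$ and the transcript from below by

$$\tfrac23m\log(1.98/1.755)-\log2\ge m/25.$$

Given the past, a sample carries at most $\log(2m)$ nats, since it has $2m$ possible values. It also carries at most $\lambda^2/2$ nats, by (13), with the same query under $\boldsymbol z=\mathbf 0$ as the reference distribution. The chain rule finishes the proof. ∎

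*Proof of Theorem III.1.* Take $m=d$, let the $\boldsymbol a_i$ be the coordinate vectors, let $\mathcal X$ consist of these $2d$ states, and let $\mathcal K=[-\rho/4,\rho/4]^d$. Since $\lambda\le\sqrt{14}\le\rho/4$, Lemma D.1 applies with $\Sigma=\{\pm1\}^d$. The cost is therefore at least $d/(175\epsilon)$.

Next put $w=\log(2ed)$. For $\boldsymbol z\in\mathcal K$, any $1$-solution of $F_{\boldsymbol z}$ satisfies $\|\boldsymbol\theta-\boldsymbol z\|_\infty\le w$. A grid of spacing $3w$ thus gives at least $(\rho/(6w))^d\ge(2\sqrt\rho)^d$ instances with disjoint solution sets.

With its random seed fixed, an algorithm of cost $n$ has at most $(2d)^n$ possible outputs. Averaging over the grid gives $(2d)^n\ge\frac23(2\sqrt\rho)^d\ge\rho^{d/2}$. Hence $n\ge d\log\rho/(2\log(2d))$. The larger of the two bounds is at least their average. ∎

*Proof of Theorem III.2.* Put $\beta^2=32\epsilon/d$ and $\mathbf W_0=-\beta\mathbf S$, where $\mathbf S$ is a uniformly random sign matrix. Then $\|\mathbf W_0\|_F\le6\sqrt\epsilon$ and $\beta\mathbf S\in\mathcal K$. For uniform $(\boldsymbol v,\boldsymbol h)$, symmetry gives

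$$F(\mathbf W)-F(\beta\mathbf S)=\log\mathbb E\cosh\big(\boldsymbol v^T(\mathbf W-\beta\mathbf S)\boldsymbol h\big)\ge\log\big(1+\tfrac12\|\mathbf W-\beta\mathbf S\|_F^2\big).$$

An $\epsilon$-solution therefore has $\|\mathbf W-\beta\mathbf S\|_F^2\le4\epsilon$, so at most $d/8$ of its signs are wrong. An algorithm with success probability $2/3$ has expected fraction of wrong signs at most $\frac23\cdot\frac18+\frac13=\frac5{12}$.

Flipping one entry of $\mathbf S$ tilts every query distribution by $2\beta$ times a sign. If $n\le d/(3200\epsilon)$, then (13) and the chain rule bound the divergence between the two transcripts by $2\beta^2n\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. Each sign is then wrong with probability at least $0.45>5/12$, a contradiction. ∎

### E. Proof of Corollary IV.1

We include the truncation argument of [10]. Choose $\boldsymbol\theta$ with $F(\boldsymbol\theta)\le\inf F+\epsilon/4$, and let $x^*$ maximize $\langle\boldsymbol\theta,x\rangle$ over $\mathcal X$. Write $\boldsymbol\mu=\sum_xq_xx$ as a convex combination, and put $s_x(\boldsymbol\phi)=\langle\boldsymbol\phi,x^*-x\rangle$. Then

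$$F(\boldsymbol\phi)=\sum_xq_xs_x(\boldsymbol\phi)+\log\sum_xe^{-s_x(\boldsymbol\phi)},$$

and the last sum is at least one.

Intersect the cone $\{\boldsymbol\phi:s_x(\boldsymbol\phi)\ge0\text{ for all }x\}$ with an orthant containing $\boldsymbol\theta$. The result is a pointed cone whose constraints have coefficients in $\{0,\pm1\}$. By Cramer's rule, its extreme rays have integer generators with entries at most $d!$ in absolute value. By Carathéodory's theorem, $\boldsymbol\theta=\sum_j\alpha_j\boldsymbol r_j$ for at most $d$ such generators, with $\alpha_j\ge0$.

Put $A=\log(2^{d+2}/\epsilon)$ and $\boldsymbol\theta'=\sum_j\min(\alpha_j,A)\boldsymbol r_j$. Each $s_x(\boldsymbol r_j)$ is a nonnegative integer. So $s_x(\boldsymbol\theta')\le s_x(\boldsymbol\theta)$, and either equality holds or $s_x(\boldsymbol\theta')\ge A$. Therefore

$$F(\boldsymbol\theta')\le F(\boldsymbol\theta)+\log(1+2^de^{-A})\le\inf F+\epsilon/2.$$

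Apply Theorem II.3 and Proposition II.4 with accuracy $\epsilon/2$ on the cube of half-width $d\cdot d!\,A$. An energy range is $\rho=2d^2\,d!\,A$, which gives the stated cost. ∎

### F. Proof of Theorem IV.2

*Upper bound.* Since $|\boldsymbol v^T\mathbf W\boldsymbol h|\le\sqrt d\,\|\mathbf W\|_{S^\infty}$, we may take $\rho=\max(2,4R\sqrt d)$. Theorem II.3 with accuracy $\bar\epsilon$ gives the bound corresponding to the first term of $\bar n$.

For the second term, $\mathcal K$ has Frobenius radius $\sqrt rR$, and $\|\boldsymbol t(x)-\boldsymbol\mu\|_F\le2\sqrt d$. Averaged projected SGD, started at zero, therefore has expected error at most $2R\sqrt{rd/n}$ [6]. By Markov's inequality, $\lceil36rdR^2/\epsilon^2\rceil$ samples suffice.

*Lower bound.* Assume that $M\le J$. Let $M'$ and $J'$ be the largest powers of two not exceeding $M$ and $J$. Let $\mathbf H_1$ and $\mathbf H_2$ be Hadamard matrices of these orders. Pad their rows with ones to obtain sign vectors $\boldsymbol v_i$ and $\boldsymbol h_j$ of lengths $M$ and $J$.

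A random sign matrix with both sides at most $k$ has expected spectral norm at most $C_0\sqrt k$ [26, Sec. 4.4]. With probability at least $0.99$, its norm is at most $C_1\sqrt k$, where $C_1=100C_0$. With $\lambda$ as in Appendix D, let $k$ be the largest power of two such that

$$k\le\min\{J',\ dR^2/(4C_1^2\lambda^2)\}.$$

The hypothesis on $R$ ensures that $k\ge1$ exists.

Choose a set of positions in an $M'\times J'$ array. If $k\le M'$, take $M'/k$ diagonal blocks of size $k\times k$. Otherwise take one block of size $M'\times k$. In both cases there are $m=M'k\ge32$ positions. To position $(i,j)$ assign the two states $(\pm\boldsymbol v_i,\boldsymbol h_j)$, whose statistics are $\pm\boldsymbol v_i\boldsymbol h_j^T$. These $2m$ states are distinct.

Let $\Sigma$ consist of the sign patterns on these positions in which every block has norm at most $C_1\sqrt k$. There are at most $m$ blocks, so $|\Sigma|\ge2^m(0.99)^m=1.98^m$.

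Extend a pattern in $\Sigma$ by zeros to an $M'\times J'$ matrix $\mathbf S$. Let $\mathbf W$ be $\lambda\mathbf H_1^T\mathbf S\mathbf H_2/(M'J')$, padded with zeros to size $M\times J$. Then

$$\boldsymbol v_i^T\mathbf W\boldsymbol h_j=\lambda S_{ij},\qquad\|\mathbf W\|_{S^\infty}=\frac{\lambda\|\mathbf S\|_{S^\infty}}{\sqrt{M'J'}}\le\frac{2C_1\lambda\sqrt k}{\sqrt d}\le R.$$

Thus Lemma D.1 applies, with $m\ge c\min\{d,\ rdR^2/\lambda^2\}$.

For $\epsilon\le1$ we have $\lambda^2\le14\epsilon$, and the cost is at least $2m/(25\lambda^2)\ge c\bar n$. For $\epsilon>1$ we have $\lambda^2\le14\epsilon^2$, and the cost is at least $m/(25\log(2m))\ge c\bar n/\log d$. ∎

### G. Proof of Theorem IV.3

*(i)* Up to a constant, $Q(\cdot|\boldsymbol\theta_j)$ is the objective (3) with target $\boldsymbol\mu(\boldsymbol\theta_j)\in\operatorname{conv}\boldsymbol t(\mathcal X)$. For $j=0,\dots,m-1$, obtain $\boldsymbol\theta_{j+1}$ by applying Theorem II.3 to it, with accuracy $\epsilon/8$ and $\delta=1/(12m)$. With probability at least $11/12$ all calls succeed, and then

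$$F(\boldsymbol\theta_{j+1})\le Q(\boldsymbol\theta_{j+1}|\boldsymbol\theta_j)\le F(\boldsymbol\theta_j)-\Gamma(\boldsymbol\theta_j)+\epsilon/8.$$

Summing gives $\frac1m\sum_{j<m}\Gamma(\boldsymbol\theta_j)\le D/m+\epsilon/8\le\epsilon/4$. Since $\Gamma\ge0$, a uniformly chosen iterate has $\Gamma>\epsilon$ with probability at most $1/4$. The total failure probability is at most $1/3$.

*(ii)* Run (5) on $\mathcal K'=\mathcal K$ with $x_k\sim p_{\boldsymbol\theta_k}$ and $\boldsymbol a_k=\boldsymbol t(x_k)-\boldsymbol\mu(\boldsymbol\theta_k)$, and return a uniformly chosen iterate $\hat{\boldsymbol\theta}$. Put $\gamma=\kappa\epsilon/100$ and $\mathcal U=\boldsymbol\theta^*+(\gamma/\rho)(\mathcal K-\boldsymbol\theta^*)$.

For $\boldsymbol\phi\in\mathcal U$ we have $|\langle\boldsymbol\phi-\boldsymbol\theta^*,\boldsymbol a_k\rangle|\le\gamma$. Identity (4), applied to $Q(\cdot|\boldsymbol\theta_k)$, and condition (9) give

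$$\mathbb E\big[e^{\langle\boldsymbol\phi-\boldsymbol\theta_k,\boldsymbol a_k\rangle}\,\big|\,\boldsymbol\theta_k\big]\le e^{\gamma+Q(\boldsymbol\theta^*|\boldsymbol\theta_k)-F(\boldsymbol\theta_k)}\le e^{\gamma-\kappa\Delta(\boldsymbol\theta_k)}.$$

As in (12), Theorem II.2 yields

$$\mathbb E\big[1-e^{-\kappa\Delta(\hat{\boldsymbol\theta})}\big]\le\gamma+\frac{d\log(\rho/\gamma)}{\eta n}.$$

For $n=\lceil d\log(\rho/\gamma)/(\eta\gamma)\rceil$, the right side is at most $\kappa\epsilon/50$. Markov's inequality gives $\Pr(\Delta(\hat{\boldsymbol\theta})>\epsilon)\le0.04$. ∎
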